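\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[a4paper,margin=1.1in]{geometry}

\newtheorem{hyp}{Assumption}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{rem}[prop]{Remark}
\newtheorem{example}[prop]{Example}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pfam}{\mathcal{P}}
\newcommand{\bPhi}{\overline{\Phi}}
\newcommand{\Cn}{C_{n,\alpha}}
\newcommand{\ind}{\mathbf{1}}

\title{On the validity of the percentile bootstrap for ratios of expectations with a weak denominator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
When the denominator of a ratio of expectations is of the order of its standard error, the delta method fails and the nonparametric bootstrap is inconsistent. We prove that Efron's percentile interval nonetheless keeps its level in most of this regime. For every nominal level of at least 90\%, it has correct uniform asymptotic coverage as soon as the denominator is one standard error away from~$0$. At 95\%, this constant cannot be taken below $0.46$. With no restriction on the denominator, we obtain in closed form the worst-case coverage of the rule that reports the percentile interval when the $F$-statistic of the denominator exceeds a threshold, and the real line otherwise. The sharp threshold at 95\% is $4.38$, against the known value of $104.7$ for the delta method. For the basic and equal-tailed studentized bootstraps, no finite threshold works at this level. The results cover instrumental variables with one instrument.
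\end{abstract}

\section{Introduction}

Wald estimands, just-identified instrumental variable (IV) coefficients and cost-effectiveness ratios are all of the form $\theta=\E[X]/\E[Y]$. Confidence intervals (CIs) for such parameters usually come from the delta method or from the bootstrap. Both are justified by asymptotic normality, which requires the denominator to be large compared with its standard error. This paper asks how large it has to be for Efron's percentile bootstrap~\cite{efron}.

The question comes from Derumigny, Girard and Guyonvarch~\cite{dgg}. They let the distribution of the data vary with the sample size~$n$ and show that the percentile interval is consistent when the signal-to-noise ratio $\lambda_n=\sqrt n\,\E[Y]/\sigma_Y$ tends to infinity. This is also their condition for the delta method. Yet the percentile interval covers much better in their simulations, a gap that their theory leaves unexplained. They also propose a heuristic rule of thumb to detect denominators that are too small.

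There are reasons to expect a failure when $\lambda_n$ stays bounded. The bootstrap distribution then has a random limit and does not estimate the law of the estimator (see for instance~\cite{cfg}). Moreover, no almost surely bounded interval is valid for all nonzero denominators~\cite{gh,koschat,dufour}. The established remedy is to invert the statistic of Fieller~\cite{fieller} and Anderson and Rubin~\cite{ar}. Accordingly, positive results on resampling in this regime concern statistics of that kind rather than the ratio itself~\cite{hwang,mps}.

For the delta method, the answer is known from Lee, McCrary, Moreira and Porter~\cite{lmmp}; see also~\cite{ak}. The 95\% interval is valid if $|\lambda_n|\geq 11.9$, or if the correlation that measures endogeneity is at most $0.565$ in absolute value. Without such assumptions, it becomes valid once it is replaced by $\R$ whenever the first-stage $F$-statistic is below $104.7$. These constants are sharp. The same authors obtain valid inference for smaller $F$ by changing the critical value.

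We show that the percentile interval needs far less, with no change to its quantiles. First, it is valid if $|\lambda_n|\geq1$, or if the correlation is at most $0.8$ in absolute value. Second, we find its exact worst-case coverage after screening on~$F$, and hence the sharp threshold, which is $4.38$ at the 95\% level. No interval at all can have a threshold below $3.84$. In particular, the customary rule $F>10$ and the rule of thumb of~\cite{dgg} are both correct when they are applied to the percentile interval. Third, the basic and the equal-tailed studentized 95\% intervals admit no finite threshold.

In the Gaussian limit, the percentile interval is the known-variance version of Creasy's fiducial interval~\cite{creasy}, and also the simulation interval of Krinsky and Robb~\cite{kr}. Hinkley~\cite{hinkley} bounded the distance between the law of a ratio of Gaussian variables and the approximation that underlies Fieller's method. His inequality shows that the coverage error is small for large~$\lambda_n$, but says nothing about its sign. Simulations favorable to related procedures appear in~\cite{wwc,young}. We are not aware of an earlier proof that the percentile interval attains its nominal level in this regime.

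Our main step is a compensation between the two ends of the interval. Resamples in which the denominator changes sign make one end liberal. We prove that, whenever both ends can fail, the other end is conservative by at least as much. The argument conditions on the statistic used by Moreira~\cite{moreira} and relies on the classical single-crossing technique for Gaussian kernels~\cite{karlin}. The general idea that a bootstrap with a random limit may still be valid is developed in~\cite{cg}.

Section~\ref{sec:framework} sets out the model. Section~\ref{sec:snr} gives conditions on the distribution under which the percentile interval is valid. Section~\ref{sec:rule} replaces them with a condition on the data and compares the usual intervals. Section~\ref{sec:conclusion} lists the questions that remain. All proofs are gathered in Appendix~\ref{app}.

\section{Our framework}\label{sec:framework}

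We write $\varphi$ and $\Phi$ for the standard Gaussian density and distribution function, $\bPhi:=1-\Phi$ and $z_p:=\bPhi^{-1}(p)$. The letter $N$ denotes a standard Gaussian variable. The nominal level is $1-\alpha$, and $a:=\alpha/2$ throughout.

We observe $n$ independent copies $(X_i,Y_i)$ of a vector $(X,Y)$ with distribution~$P$. Let $\theta:=\E[X]/\E[Y]$ and $Z:=X-\theta Y$. We fix $\delta>0$ and a finite $K\geq\E|N|^{2+\delta}$, and call $\Pfam$ the class of distributions that satisfy the following condition.

\begin{hyp}\label{hyp}
$\E[Y]\neq0$, the standard deviations $\sigma_Z$ and $\sigma_Y$ are positive and finite, $\E|Z/\sigma_Z|^{2+\delta}\leq K$ and $\E|(Y-\E[Y])/\sigma_Y|^{2+\delta}\leq K$.
\end{hyp}

The class puts no lower bound on $|\E[Y]|$, and none of the procedures below uses $\delta$ or~$K$. Two features of $P$ matter:
\[
\lambda_n:=\frac{\sqrt n\,\E[Y]}{\sigma_Y},\qquad \rho:=\mathrm{Corr}(Z,Y)\in[-1,1].
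\]
In the IV model, $\lambda_n^2$ is the concentration parameter and $\rho$ is the degree of endogeneity. Let $\widehat\sigma_Y$ be the empirical standard deviation of~$Y$. We set $\widehat T_n:=\sqrt n\,\overline Y_n/\widehat\sigma_Y$ and $F_n:=\widehat T_n^2$.

The estimator is $\widehat\theta_n:=\overline X_n/\overline Y_n$. Its bootstrap version $\widehat\theta_n^*$ is computed from $n$ pairs drawn with replacement. Let $G_n$ be the distribution function of $\widehat\theta_n^*$ given the data, and $G_n^{-1}(p):=\inf\{x:G_n(x)\geq p\}$. The percentile interval is
\[
\Cn:=\big[G_n^{-1}(\alpha/2),\;G_n^{-1}(1-\alpha/2)\big].
\]
Ratios with a null denominator are set to~$0$. They occur with probability tending to~$0$ uniformly over~$\Pfam$, so this convention has no effect on the results.

\begin{example}\label{ex}
The simulations of~\cite{dgg} include the design $P_n=\Nc(1,1)\otimes\Nc(\lambda/\sqrt n,1)$ with $\lambda>0$. Here $P_n\in\Pfam$, $\lambda_n=\lambda$, $\theta=\sqrt n/\lambda$ and $\rho=-\theta/\sqrt{1+\theta^2}\to-1$. All our sharpness statements follow from this design.
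\end{example}

\section{The percentile bootstrap without consistency: how small can the denominator be?}\label{sec:snr}

\subsection{Limiting coverage for sequences of models}

Let $(\xi,\eta)$ follow $\Nc_\rho$, the centered bivariate Gaussian law with unit variances and correlation~$\rho$. Define
\[
u_\rho(s,t):=\Prob\big((s+\xi)(t+\eta)<0\big),\qquad u_\rho(s,\pm\infty):=\Phi(\mp s).
\]
Under $\Prob_{\lambda,\rho}$, let $(S,T-\lambda)\sim\Nc_\rho$. If $\lambda=\pm\infty$, this means that $S\sim\Nc(0,1)$ and $T=\lambda$. Set
\[
U:=u_\rho(S,T),\qquad \mathcal M:=\{U\notin[a,1-a]\}.
\]
The variable $U$ is the limit of the bootstrap $p$-value $G_n(\theta)$, and $\mathcal M$ is the limit of the event that the interval misses~$\theta$.

\begin{prop}\label{prop:limit}
Let $\alpha\in(0,1)$. Let $P_n\in\Pfam$ be such that $\lambda_n\to\lambda\in[-\infty,\infty]$ and $\rho(P_n)\to\rho$. Then $\Prob(\theta\notin\Cn)\to\Prob_{\lambda,\rho}(\mathcal M)$ and, for every $k\in\R$,
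\[
\Prob(\theta\notin\Cn,\ \widehat T_n>k)\to\Prob_{\lambda,\rho}(\mathcal M,\ T>k).
\]
The same holds with $|\widehat T_n|$ and $|T|$ in place of $\widehat T_n$ and $T$, and along subsequences. Moreover,
\begin{equation}\label{eq:exp}
\big|\Prob_{\lambda,\rho}(\mathcal M)-\alpha\big|\leq3\,\bPhi(|\lambda|/2).
\end{equation}
\end{prop}

The proof, in Section~\ref{app:limit}, uses standard arguments. The bound~\eqref{eq:exp} already accounts for the gap observed in~\cite{dgg}, since the error of the delta method is only polynomially small in~$\lambda$ (Proposition~\ref{prop:others} below). We now determine the sign of the error.

\subsection{One standard error is enough}

\begin{thm}\label{thm:snr}
Let $\alpha\in(0,0.1]$ and $\Pfam_n:=\{P\in\Pfam:\ |\lambda_n|\geq1\text{ or }|\rho|\leq0.8\}$. Then
\[
\lim_{n\to\infty}\ \inf_{P\in\Pfam_n}\Prob_{P^{\otimes n}}\big(\theta\in\Cn\big)=1-\alpha .
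\]
On the other hand, in Example~\ref{ex} with $\lambda<z_{\alpha/4}-z_{3\alpha/4}$, the coverage converges to a limit strictly below $1-\alpha$.
\end{thm}

The proof is in Section~\ref{app:snr}. The theorem concerns the unmodified percentile interval, which is bounded on every sample. It places the critical signal-to-noise ratio in $[0.52,1]$ at the 90\% level, in $[0.46,1]$ at 95\% and in $[0.37,1]$ at 99\%. At $\lambda_n=1$, the estimated denominator has the wrong sign in about one sample out of six.

The bootstrap simulations of~\cite{dgg} with a denominator of order $n^{-1/2}$ use $\lambda=0.1$, $0.2$ and $0.3$, all below the critical value. Equation~\eqref{eq:rho1} gives limiting coverages of $0.67$, $0.87$ and $0.92$ for these three designs, at the nominal level $0.95$.

\section{A rule of thumb with uniform coverage: sharp thresholds and practical guidelines}\label{sec:rule}

\subsection{The exact worst-case coverage}

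Since $\lambda_n$ and $\rho$ are unknown, practitioners look at $F_n$. As in~\cite{lmmp}, we consider the confidence set equal to $\Cn$ if $F_n>k^2$ and to $\R$ otherwise. For $\alpha\leq1/2$ and $k\geq z_{\alpha/2}$, define $c\in[0,k)$ and $\beta_\alpha(k)$ by
\begin{equation}\label{eq:beta}
\bPhi(c)=\frac\alpha2+\bPhi(k),\qquad \beta_\alpha(k):=\bPhi(c)+\bPhi(2k-c).
\end{equation}

\begin{thm}\label{thm:screen}
Let $\alpha\in(0,1/2]$ and $k\geq z_{\alpha/2}$.
\begin{enumerate}
\item We have
\[
\lim_{n\to\infty}\ \sup_{P\in\Pfam}\Prob_{P^{\otimes n}}\big(\theta\notin\Cn,\ F_n>k^2\big)=\max\{\alpha,\beta_\alpha(k)\}.
\]
The limit equals $\alpha$ if and only if $k\geq k_\alpha$, where $k_\alpha$ is the unique root of $\beta_\alpha(k)=\alpha$. It satisfies $z_{\alpha/2}<k_\alpha<z_{\alpha/4}$.
\item If the sign of the denominator is specified in advance, the threshold $z_{\alpha/2}$ is enough:
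\[
\lim_{n\to\infty}\ \sup_{P\in\Pfam}\Prob_{P^{\otimes n}}\big(\theta\notin\Cn,\ \widehat T_n>k\big)=\alpha .
\]
\end{enumerate}
\end{thm}

The proof is in Section~\ref{app:screen}. By~\cite{dufour}, a uniformly valid set must be unbounded with limiting probability at least $1-\alpha$ as the denominator tends to~$0$. No bounded interval can therefore be used with a threshold on $F_n$ below $z_{\alpha/2}^2$. Table~\ref{tab:thr} shows that the percentile interval comes close to this limit.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Nominal level & 90\% & 95\% & 99\%\\
\midrule
Lower limit for any interval, $z_{\alpha/2}^2$ & 2.71 & 3.84 & 6.63\\
Percentile interval, $k_\alpha^2$ (rounded up) & 3.21 & 4.38 & 7.22\\
Rule of thumb of~\cite{dgg}, $2/\alpha$ & 20 & 40 & 200\\
\bottomrule
\end{tabular}
\caption{Thresholds for $F_n$.}\label{tab:thr}
\end{table}

\subsection{Limitations of the other usual intervals}

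Let $\widehat s_n$ be the delta-method standard error and $\widehat s_n^*$ its bootstrap version. The delta-method interval is $[\widehat\theta_n\pm z_a\widehat s_n]$. The basic interval is the reflection of $\Cn$ about~$\widehat\theta_n$. The equal-tailed studentized interval contains the values $\theta'$ for which $(\widehat\theta_n-\theta')/\widehat s_n$ lies between the conditional $a$- and $(1-a)$-quantiles of $(\widehat\theta_n^*-\widehat\theta_n)/\widehat s_n^*$.

\begin{prop}\label{prop:others}
Let $\alpha\in(0,1)$ and $z:=z_{\alpha/2}$. In Example~\ref{ex}, the lower and upper limits in $n$ of the noncoverage probability are both
\[
\alpha+\frac{\kappa\,z^3\varphi(z)}{\lambda^2}+O(\lambda^{-3})\qquad\text{as }\lambda\to\infty,
\]
where $\kappa=z^2-4$ for the delta method, $\kappa=4z^2-12$ for the basic interval and $\kappa=2$ for the equal-tailed studentized interval.
\end{prop}

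The proof is in Section~\ref{app:others}. Screening at a fixed threshold $k^2$ changes these limits by at most $\bPhi(\lambda-k)$. Hence, when $\kappa>0$, no finite threshold on $F_n$ or on $\lambda_n$ restores the nominal level. This happens at every level for the studentized interval, and for $\alpha<0.083$ for the basic one. For the delta method it happens for $\alpha<0.045$, in agreement with the result of~\cite{lmmp} at the 99\% level. Studentizing improves the bootstrap when the denominator is fixed, but here it destroys validity.

\subsection{Practical guidelines}

The plug-in rule of~\cite{dgg} asks that $n>2\widehat\sigma_Y^2/(\alpha\overline Y_n^2)$, that is, $F_n>2/\alpha$. It was proposed for the delta method, for which it falls short at the 95\% level because $40<104.7$. Chebyshev's inequality gives $z_{\alpha/4}^2\leq2/\alpha$. By Theorem~\ref{thm:screen}, the rule is thus valid for the percentile interval for every $\alpha\leq1/2$. It can be relaxed to the second row of Table~\ref{tab:thr}.

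\begin{rem}
The upper bounds on noncoverage use the sampling scheme only through conditions (C1)--(C3) of Section~\ref{app:limit}. These require joint asymptotic normality of the numerator and the denominator, consistency of the bootstrap for this pair, and a consistent standard error for the denominator. The bounds therefore hold for any ratio of estimators that meets these conditions along sequences of models. An example is the ratio of a reduced-form coefficient to a first-stage coefficient, with covariates, heteroskedasticity or clustering. For a Gaussian pair with known covariance and the parametric bootstrap, the bounds hold in finite samples.
\end{rem}

Two cautions apply. The guarantees are two-sided: by~\eqref{eq:rho1}, a single end of the interval can fail with probability above $\alpha/2$. They are also unconditional: a sample with a small $F_n$ must be reported as uninformative, and nothing is claimed about coverage among the samples that pass the screen.

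\section{Conclusion}\label{sec:conclusion}

For a ratio of expectations, the percentile interval remains valid well beyond the range in which the bootstrap is consistent. A denominator one standard error away from~$0$ suffices. A threshold on $F_n$ slightly above the usual significance cutoff removes the need for any such assumption.

The threshold on $F_n$ is exact, whereas the critical value of $\lambda_n$ is only bracketed. We do not claim that the interval is shorter than other robust confidence sets. Whether a similar compensation occurs with several instruments or several endogenous regressors is left open.

\appendix
\section{Proofs of the results in Sections~\ref{sec:snr} and~\ref{sec:rule}}\label{app}

\subsection{Notation and the compensation lemma}\label{app:notation}

The events $\{(s+\xi)(t+\eta)<0\}$ and $\{s+\xi<0\}$ coincide on $\{t+\eta>0\}$. This gives Hinkley's inequality
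\begin{equation}\label{eq:hinkley}
|u_\rho(s,t)-\bPhi(s)|\leq\bPhi(t),\qquad\text{and so}\qquad u_\rho(s,t)\geq\bPhi(s)-\bPhi(t).
\end{equation}
We also have
\begin{equation}\label{eq:orthant}
u_\rho(s,t)=\bPhi(s)+\bPhi(t)-2\,\Prob(\xi<-s,\ \eta<-t).
\end{equation}
The last probability is nondecreasing in $\rho$ by Slepian's inequality~\cite{slepian}. Hence $u_\rho$ is nonincreasing in~$\rho$, and for $\rho\geq0$,
\begin{equation}\label{eq:slepian}
u_\rho(s,t)\leq u_0(s,t)=\tfrac12-\tfrac12\big(2\Phi(s)-1\big)\big(2\Phi(t)-1\big).
\end{equation}

Let $\lambda$ be finite, $\sigma:=\sqrt{1-\rho^2}$ and $Q:=T-\rho S$. Then $Q\sim\Nc(\lambda,\sigma^2)$ is independent of~$S$. Given $Q=q$, we have $U=g_q(S)$, where $g_q(s):=u_\rho(s,q+\rho s)$. Write $\eta=\rho\xi+\sigma N$ with $N$ independent of~$\xi$, and let $v(y):=\Prob(q+\rho y+\sigma N<0)$. Conditioning on $s+\xi=y$ yields
\begin{equation}\label{eq:conv}
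g_q(s)=\int w(y)\varphi(y-s)\,dy,\qquad w(y):=\big(1-v(y)\big)\ind\{y<0\}+v(y)\ind\{y>0\}.
\end{equation}
If $\rho>0$, the function $v$ is nonincreasing from $1$ to $0$, the function $w$ is integrable, and $g_q$ is continuous and vanishes at $\pm\infty$. Let
\[
R(q):=\Prob\big(g_q(S)\notin[a,1-a]\big),\qquad\text{so that}\qquad\Prob_{\lambda,\rho}(\mathcal M)=\E[R(Q)].
\]

Three remarks reduce the range of the parameters.
\begin{itemize}
\item Since $u_{-\rho}(-s,t)=1-u_\rho(s,t)$, the joint law of $(\ind_{\mathcal M},T)$ does not depend on the sign of~$\rho$.
\item If $\rho=0$, then $|U-1/2|\leq|\Phi(S)-1/2|$ by the formula for $u_0$, so $\Prob_{\lambda,0}(\mathcal M)\leq\alpha$.
\item Changing $(S,Q)$ into $(-S,-Q)$ preserves $U$ and changes the sign of~$T$. In particular, $R$ is even.
\end{itemize}
It is therefore enough to study $\rho\in(0,1]$ and $q\geq0$. Both theorems rest on the following lemma.

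\begin{lemma}\label{lem:comp}
Let $\rho\in(0,1]$, $q\geq0$ and $a\in(0,1/2)$. If $\max g_q>1-a$, then $R(q)\leq2a$ and $q\geq(1+\rho)z_a$.
\end{lemma}

\subsubsection{Proof of Lemma~\ref{lem:comp}}

Let $s_1$ be the largest solution of $g_q(s)=1-a$, and let $s_2$ be the smallest solution of $g_q(s)=a$ to the right of~$s_1$. Then $g_q\in[a,1-a]$ on $[s_1,s_2]$.

Put $t_1:=q+\rho s_1$. By~\eqref{eq:slepian},
\[
-\big(2\Phi(s_1)-1\big)\big(2\Phi(t_1)-1\big)\geq1-2a .
\]
Thus $s_1$ and $t_1$ have opposite signs, and both are at least $z_a$ in absolute value. As $s_1>0$ would imply $t_1>0$, we get $s_1\leq-z_a$ and $t_1\geq z_a$. Hence $q=t_1-\rho s_1\geq(1+\rho)z_a$.

Now compare $g_q$ with Fieller's one-sided $p$-value $\bPhi(s)$. By~\eqref{eq:conv},
\[
\Delta(s):=\bPhi(s)-g_q(s)=\int d(y)\varphi(y-s)\,dy,\qquad d(y):=-\operatorname{sgn}(y)\,v(y).
\]
Let $m:=\Delta(s_1)=\bPhi(s_1)-(1-a)$. Since $s_1\leq-z_a$, we have $0\leq m<1$. The function $d$ tends to $1$ at $-\infty$, is nonincreasing on $(-\infty,0)$ and is nonpositive on $[0,\infty)$. So there is a finite $y_0\leq0$ such that $d\geq m$ on $(-\infty,y_0)$ and $d\leq m$ on $(y_0,\infty)$.

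The ratio $\Lambda(y):=\varphi(y-s_2)/\varphi(y-s_1)$ is increasing, and $\int(d(y)-m)\varphi(y-s_1)\,dy=0$. Therefore
\[
\Delta(s_2)-\Delta(s_1)=\int\big(d(y)-m\big)\big(\Lambda(y)-\Lambda(y_0)\big)\varphi(y-s_1)\,dy\leq0 .
\]
We conclude that
\[
1-R(q)\geq\bPhi(s_1)-\bPhi(s_2)=1-2a+\Delta(s_1)-\Delta(s_2)\geq1-2a.\tag*{$\Box$}
\]

\subsection{Proof of Proposition~\ref{prop:limit}}\label{app:limit}

Let $S_n:=\sqrt n(\overline X_n-\theta\overline Y_n)/\sigma_Z$ and $T_n:=\sqrt n\,\overline Y_n/\sigma_Y$. Define $S_n^*$ and $T_n^*$ from the resampled means, with the same $\theta$, $\sigma_Z$ and $\sigma_Y$. We claim that:
\begin{enumerate}
\item[(C1)] $(S_n,T_n-\lambda_n)$ converges in distribution to $\Nc_\rho$;
\item[(C2)] the law of $(S_n^*-S_n,T_n^*-T_n)$ given the data converges weakly to $\Nc_\rho$, in probability;
\item[(C3)] $\widehat\sigma_Y/\sigma_Y\to1$ in probability.
\end{enumerate}
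Let $V_i:=(Z_i/\sigma_Z,(Y_i-\E[Y])/\sigma_Y)$. Assumption~\ref{hyp} implies Lindeberg's condition. So (C1) follows from the Lindeberg--Feller theorem \cite[Proposition~2.27]{vdv}, which allows a singular limit. The variables $\|V_i\|^2$ are uniformly integrable. Hence the empirical covariance of the $V_i$ converges in probability to that of $\Nc_\rho$, which gives (C3). By Markov's inequality, $\max_i\|V_i\|/\sqrt n\to0$ in probability. Every subsequence has a further subsequence along which these last two convergences are almost sure. Along it, the Lindeberg--Feller theorem applies conditionally on the data. This proves (C2).

When $T_n^*\neq0$, we have $\widehat\theta_n^*-\theta=(\sigma_Z/\sigma_Y)S_n^*/T_n^*$. So $G_n(\theta-)$ and $G_n(\theta)$ lie between the conditional probabilities of $\{S_n^*T_n^*<0\}$ and $\{S_n^*T_n^*\leq0\}$. Weak convergence to a law with continuous marginals is uniform over quadrants \cite[Lemma~2.11]{vdv}. By (C2), both probabilities are thus $u_\rho(S_n,T_n)+o_P(1)$. Since $u_\rho$ is continuous on $\R\times[-\infty,\infty]$, (C1) and (C3) give
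\[
\big(G_n(\theta-),\,G_n(\theta),\,\widehat T_n\big)\to(U,U,T)\quad\text{in distribution}.
\]

The interval contains $\theta$ if $a\leq G_n(\theta)<1-a$. It misses $\theta$ if $G_n(\theta)<a$ or $G_n(\theta-)>1-a$. As $\Prob(T=\pm k)=0$, it remains to check that $U$ has no atom at $a$ or $1-a$. If $\lambda$ is infinite, $U$ is uniform. Otherwise, $g_q$ is real analytic by~\eqref{eq:conv}. It is not identically $a$ or $1-a$: it tends to $0$ at infinity if $\rho>0$, it tends to $1$ if $\rho<0$, and $g_q(0)=1/2$ if $\rho=0$. So $g_q$ takes the values $a$ and $1-a$ on a countable set only.

For~\eqref{eq:exp}, we may take $\lambda\geq0$. Let $\varepsilon:=\bPhi(\lambda/2)$. Outside the event $\{T<\lambda/2\}$, which has probability~$\varepsilon$, inequality~\eqref{eq:hinkley} shows that $U$ is within $\varepsilon$ of the uniform variable $\bPhi(S)$. This gives the bound $2\varepsilon+\varepsilon$.\hfill$\Box$

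\subsection{Proof of Theorem~\ref{thm:snr}}\label{app:snr}

For $\rho\in(0,1)$, let
\[
h_\rho(b):=\frac{e^{-b^2/2}}{\pi}\Big\{\arccos\rho+\frac{b^2}{2}\Big(\arccos\rho-\rho\sqrt{1-\rho^2}\Big)\Big\}.
\]
We need two more lemmas, whose proofs follow this one. The first reduces all levels to the single case $a=0.05$.

\begin{lemma}\label{lem:level}
Let $\rho\in(0,1]$ and $q\geq0$, and suppose that $M:=\max g_q>0$. Each set $\{g_q\geq a\}$ is an interval, possibly empty. Moreover, for $0<a\leq a_0$,
\[
\frac{\Prob(g_q(S)<a)}{a}\leq\frac{\Prob(g_q(S)<a_0)}{\min(a_0,M)}.
\]
\end{lemma}

\begin{lemma}\label{lem:floor}
Let $0<\rho\leq\rho'<1$, $q\geq0$ and $b\geq0$. Then $g_q\geq h_{\rho'}(b)$ on $[-b,\rho'b]$.
\end{lemma}

We first show that $\Prob_{\lambda,\rho}(\mathcal M)\leq\alpha$ if $|\lambda|\geq1$ or $|\rho|\leq0.8$. By~\eqref{eq:exp} and Section~\ref{app:notation}, we may assume that $0\leq\lambda<\infty$ and $\rho>0$. For $q\geq0$, put $L(q):=\Prob(g_q(S)<0.05)$.

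\medskip\noindent\textbf{Step 1: the case $\rho\leq0.8$.}
We have $h_{0.8}(1.88)>0.0506$. By Lemma~\ref{lem:floor}, for every $q\geq0$, we get $M>0.05$ and
\[
L(q)\leq\bPhi(1.88)+\bPhi(1.504)<0.097 .
\]
Lemma~\ref{lem:level} then gives $\Prob(g_q(S)<a)\leq2a$. If $\max g_q\leq1-a$, this probability is $R(q)$. Otherwise Lemma~\ref{lem:comp} applies. In both cases $R(q)\leq\alpha$.

\medskip\noindent\textbf{Step 2: a step function above $L$.}
From now on, $\rho>0.8$ and $\lambda\geq1$. Consider the constants
\[
\begin{array}{c|cccc}
j&1&2&3&4\\\hline
r_j&1.32&1.48&1.56&1.60\\
r_j'&1.72&2.08&2.36&2.60\\
\ell_j&0.137&0.089&0.069&0.060
\end{array}
\]
They satisfy $\bPhi(r_j)-\bPhi(r_j')>0.05$ and $\bPhi(r_j)+\bPhi(r_j')<\ell_j$. Let $q_j:=r_j'-\rho r_j$, so that $0.4\leq q_1<q_2<q_3<q_4\leq1.32$.

If $q\geq q_j$, then $q+\rho r_j\geq r_j'$ and $q-\rho r_j'\geq-r_j$. By~\eqref{eq:hinkley}, $g_q$ then exceeds $0.05$ at $r_j$ and at $-r_j'$. By Lemma~\ref{lem:level}, it is at least $0.05$ between these points. Hence
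\begin{equation}\label{eq:steps}
q\geq q_j\quad\Longrightarrow\quad M>0.05\ \text{ and }\ L(q)\leq\ell_j .
\end{equation}
If $\rho=1$, then $Q=\lambda\geq1=q_4$, and we conclude as in Step~1. Assume henceforth that $\rho<1$.

Split $(0.8,1)$ into the four ranges of Table~\ref{tab:proof}. In each of the first three rows, let $\rho'$ be the right endpoint. The listed $b$ and $\ell_0$ satisfy $h_{\rho'}(b)>0.0502$ and $\bPhi(b)+\bPhi(\rho'b)<\ell_0$. So $L\leq\ell_0$ on $[0,\infty)$ by Lemma~\ref{lem:floor}. In the last row this bound is trivial. With $q_0:=0$ and $q_5:=\infty$, we obtain $L\leq\overline L$, where $\overline L:=\ell_j$ on $[q_j,q_{j+1})$.

\begin{table}[ht]
\centering
\begin{tabular}{cccccccc}
\toprule
range of $\rho$&$b$&$\ell_0$&$p_1$&$p_2$&$p_3$&$p_4$&bound~\eqref{eq:EL}\\
\midrule
$(0.80,0.89]$&1.59&0.137&0.288&0.432&0.575&0.704&0.0986\\
$(0.89,0.93]$&1.38&0.184&0.160&0.302&0.476&0.651&0.0974\\
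$(0.93,0.96]$&1.11&0.277&0.084&0.211&0.403&0.620&0.0956\\
$(0.96,1)$&--&1&0.0254&0.112&0.312&0.591&0.0989\\
\bottomrule
\end{tabular}
\caption{Constants for Steps 2 and 3. The $p_j$ are evaluated at the left endpoint of the range and rounded up.}\label{tab:proof}
\end{table}

\medskip\noindent\textbf{Step 3: its mean at $\lambda=1$.}
Write $\E_\lambda$ for the expectation when $Q\sim\Nc(\lambda,\sigma^2)$. At $\lambda=1$, the probability of $\{|Q|<q_j\}$ is at most
\[
p_j:=\Phi\Big(\frac{q_j-1}{\sigma}\Big)=\Phi\bigg(r_j\sqrt{\frac{1-\rho}{1+\rho}}-\frac{1-(r_j'-r_j)}{\sqrt{1-\rho^2}}\bigg).
\]
Since $r_j'-r_j\leq1$, this is decreasing in~$\rho$. On each range it is thus bounded by its value at the left endpoint. Table~\ref{tab:proof} then gives
\begin{equation}\label{eq:EL}
\E_1\big[\overline L(|Q|)\big]\leq0.060+0.009\,p_4+0.020\,p_3+0.048\,p_2+(\ell_0-0.137)\,p_1<0.099 .
\end{equation}

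\medskip\noindent\textbf{Step 4: all $a\leq0.05$.}
By Lemma~\ref{lem:floor} with $b=0$, we have $M\geq(\arccos\rho)/\pi\geq\sigma/\pi$. By~\eqref{eq:hinkley}, $M\geq g_q(0)\geq\Phi(q)-1/2$. So $M<0.05$ forces $\sigma<0.16$ and $q<0.13$. Lemma~\ref{lem:level} therefore yields
\[
\frac{\Prob(g_q(S)<a)}{a}\leq20\,\overline L(q)+J(q),\qquad J(q):=\frac\pi\sigma\,\ind\{\sigma<0.16,\ q<0.13\}.
\]
Using $\bPhi(x)\leq\varphi(x)/x$, we get $\E_1[J(|Q|)]\leq(\pi/0.87)\,\varphi(0.87/0.16)<10^{-6}$.

If $q<2.9$, then $q<(1+\rho)z_a$. Lemma~\ref{lem:comp} shows that $\max g_q\leq1-a$, so $R(q)=\Prob(g_q(S)<a)$. If $q\geq2.9$, then $R(q)\leq\alpha$ by~\eqref{eq:steps} and the argument of Step~1. Altogether, for $q\geq0$,
\[
R(q)\leq\alpha+a\,\Gamma(q),\qquad\Gamma(q):=\big(20\,\overline L(q)+J(q)-2\big)\ind\{q<2.9\}.
\]
Since $\sigma<0.6$, inequality~\eqref{eq:EL} gives
\[
\E_1[\Gamma(|Q|)]\leq1.98+10^{-6}-2+4\,\bPhi(1.9/0.6)<-0.01 .
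\]

\medskip\noindent\textbf{Step 5: all $\lambda\geq1$.}
The function $\Gamma$ is positive on $[0,q_2)$ and nonpositive on $[q_2,\infty)$. Let $D$ be the density of $|Q|$ under $\lambda$ divided by its density under~$1$. It is proportional to $\cosh(\lambda q/\sigma^2)/\cosh(q/\sigma^2)$, hence nondecreasing. Thus $\Gamma D\leq D(q_2)\Gamma$ on $[0,\infty)$, and
\[
\E_\lambda[\Gamma(|Q|)]\leq D(q_2)\,\E_1[\Gamma(|Q|)]<0 .
\]
This proves $\Prob_{\lambda,\rho}(\mathcal M)\leq\alpha$.

\medskip\noindent\textbf{Step 6: uniformity.}
Take any sequence $P_n\in\Pfam_n$. Every subsequence has a further subsequence along which $(\lambda_n,\rho(P_n))$ converges in $[-\infty,\infty]\times[-1,1]$. The limit satisfies $|\lambda|\geq1$ or $|\rho|\leq0.8$. By Proposition~\ref{prop:limit} and the previous steps, the limiting coverage is at least $1-\alpha$. For a fixed $P\in\Pfam$, we have $|\lambda_n|\to\infty$ and the coverage tends to $1-\alpha$. The first claim follows.

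\medskip\noindent\textbf{Step 7: failure for small $\lambda$.}
In Example~\ref{ex}, the noncoverage probability tends to $\Prob_{\lambda,-1}(\mathcal M)=\Prob_{\lambda,1}(\mathcal M)$. For $\rho=1$, we have $T=S+\lambda$ and $U=\Phi(S+\lambda)-\Phi(S)$, which is strictly decreasing in $|S+\lambda/2|$. If the maximum of this function is at most~$a$, then $\mathcal M$ has probability~$1$. Otherwise, let $r>-\lambda/2$ solve $\bPhi(r)-\bPhi(r+\lambda)=a$, and put $p:=\bPhi(r+\lambda)$. Then
\begin{equation}\label{eq:rho1}
\{U<a\}=\{S>r\}\cup\{S<-r-\lambda\},\qquad\Prob_{\lambda,1}(U<a)=a+2p .
\end{equation}
Moreover $\lambda=z_p-z_{a+p}$. The map $p\mapsto z_p-z_{a+p}$ is decreasing on $(0,a/2]$, since its derivative is $1/\varphi(z_{a+p})-1/\varphi(z_p)$. So $\lambda<z_{a/2}-z_{3a/2}$ implies $p>a/2$, and the probability in~\eqref{eq:rho1} exceeds~$\alpha$.\hfill$\Box$

\subsubsection{Proof of Lemma~\ref{lem:level}}

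The function $w$ in~\eqref{eq:conv} is integrable, nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$. The convolution of a unimodal density with a log-concave density is unimodal~\cite{ibragimov}. So $g_q$ is unimodal. For $0<a\leq M$, the set $\{g_q\geq a\}$ is an interval $[x_a,y_a]$ with $g_q(x_a)=g_q(y_a)=a$.

Let $W:=(q+\sigma N)/\rho$. The event that defines $g_q(s)$ says that $s+\xi$ lies strictly between $0$ and~$-W$. Therefore $g_q(s)=\E|\Phi(s+W)-\Phi(s)|$, and
\[
\frac{g_q(s)}{\bPhi(s)}=\E\bigg|\frac{\bPhi(s+W)}{\bPhi(s)}-1\bigg|,\qquad
\frac{g_q(s)}{\Phi(s)}=\E\bigg|\frac{\Phi(s+W)}{\Phi(s)}-1\bigg| .
\]
By log-concavity, the ratio $\bPhi(s+W)/\bPhi(s)$ is below $1$ and nonincreasing in $s$ when $W>0$. It is above $1$ and nondecreasing when $W<0$. Hence $g_q/\bPhi$ is nondecreasing. In the same way, $g_q/\Phi$ is nonincreasing. As $a$ grows, $x_a$ increases and $y_a$ decreases. Thus
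\[
\frac{\Prob(g_q(S)<a)}{a}=\frac{\Phi(x_a)}{g_q(x_a)}+\frac{\bPhi(y_a)}{g_q(y_a)}
\]
is nondecreasing in $a\in(0,M]$. If $a\leq M$, comparing $a$ with $\min(a_0,M)$ gives the inequality. If $a>M$, the inequality reads $1/a\leq1/M$.\hfill$\Box$

\subsubsection{Proof of Lemma~\ref{lem:floor}}

Tilting $\Nc_\rho$ by $e^{s\xi-s^2/2}$ moves its mean to $(s,\rho s)$. By symmetry and $\cosh x\geq1+x^2/2$,
\[
u_\rho(s,\rho s)=e^{-s^2/2}\,\E\big[\cosh(s\xi)\ind\{\xi\eta<0\}\big]\geq e^{-s^2/2}\,\E\big[(1+s^2\xi^2/2)\ind\{\xi\eta<0\}\big].
\]
Let $\psi:=\arccos\rho$. In polar coordinates, $\xi=H\sin\omega$ and $\eta=H\sin(\omega-\psi)$, where $\omega$ is uniform and independent of $H$, and $\E[H^2]=2$. The event $\{\xi\eta<0\}$ is $\{\omega\in(0,\psi)\bmod\pi\}$. It has probability $\psi/\pi$, and $\E[\xi^2\ind\{\xi\eta<0\}]=(\psi-\sin\psi\cos\psi)/\pi$. Both quantities increase with~$\psi$. So $u_\rho(s,\rho s)\geq h_\rho(|s|)$, and $h_\rho\geq h_{\rho'}$.

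Differentiating~\eqref{eq:orthant} gives
\[
\partial_tu_\rho(s,t)=\varphi(t)\Big\{2\Phi\Big(\frac{\rho t-s}{\sigma}\Big)-1\Big\}.
\]
Hence $u_\rho(s,\cdot)$ decreases up to $s/\rho$ and increases afterwards. Since $q-\rho b\geq-\rho b\geq-b/\rho$, we get
\[
g_q(-b)\geq u_\rho(-b,-\rho b)\geq h_{\rho'}(b).
\]
Next, for every $t$, monotonicity in $\rho$ and the same derivative give
\[
u_\rho(\rho'b,t)\geq u_{\rho'}(\rho'b,t)\geq u_{\rho'}(\rho'b,b)=u_{\rho'}(b,\rho'b)\geq h_{\rho'}(b).
\]
In particular, $g_q(\rho'b)\geq h_{\rho'}(b)$. Unimodality of $g_q$ extends the bound to $[-b,\rho'b]$.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:screen}}\label{app:screen}

\noindent\textbf{Upper bounds.}
If $\lambda$ is infinite or $\rho=0$, we know that $\Prob_{\lambda,\rho}(\mathcal M)\leq\alpha$. Otherwise, take $\rho\in(0,1]$ and condition on $Q=q\geq0$. If $\max g_q>1-a$, the conditional probability of $\mathcal M$ is at most $\alpha$ by Lemma~\ref{lem:comp}.

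Suppose that $\max g_q\leq1-a$, so that $\mathcal M=\{U<a\}$. On $\{U<a,\ T>k\}$, inequality~\eqref{eq:hinkley} gives $\bPhi(S)<a+\bPhi(k)$, that is, $S>c$. On $\{T<-k\}$, we have $S<-(k+q)/\rho\leq-k-q$. Thus
\begin{equation}\label{eq:two}
\Prob(\mathcal M,\ T>k\mid Q=q)\leq\bPhi(c),\qquad\Prob(T<-k\mid Q=q)\leq\bPhi(k+q).
\end{equation}
If $q\geq k-c$, these two bounds sum to at most $\beta_\alpha(k)$. If $q<k-c$, then $q<k$, so $T>k$ implies $S>(k-q)/\rho\geq k-q$. In that case
\[
\Prob(|T|>k\mid Q=q)\leq\bPhi(k-q)+\bPhi(k+q).
\]
The right side increases with $q\geq0$ and equals $\beta_\alpha(k)$ at $q=k-c$. Negative values of $q$ follow by symmetry. Integrating over $Q$, we find for all $\lambda$ and $\rho$ that
\[
\Prob_{\lambda,\rho}(\mathcal M,\ |T|>k)\leq\max\{\alpha,\beta_\alpha(k)\}.
\]

Since $\bPhi(k)\leq a$, each bound in~\eqref{eq:two} is at most~$\alpha$. The symmetry $q\mapsto-q$ exchanges $\{T>k\}$ and $\{T<-k\}$. Hence $\Prob_{\lambda,\rho}(\mathcal M,\ T>k)\leq\alpha$ for all $\lambda$ and~$\rho$. The subsequence argument of Step~6 in Section~\ref{app:snr} transfers both inequalities to the suprema over~$\Pfam$.

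\medskip\noindent\textbf{Lower bounds.}
Any fixed $P\in\Pfam$ with $\E[Y]>0$ gives the limit $\alpha$ in both parts. Next, take Example~\ref{ex} with $\lambda=k-c$, and compute the limit with $\rho=1$. By~\eqref{eq:beta}, equation~\eqref{eq:rho1} holds with $r=c$, so $\{U<a\}=\{S>c\}\cup\{S<-k\}$. On the other hand,
\[
\{|T|>k\}=\{S>c\}\cup\{S<c-2k\}.
\]
As $c<k$, this event is contained in $\{U<a\}$. Its probability is $\beta_\alpha(k)$, so this value is attained in the limit.

\medskip\noindent\textbf{The threshold.}
Since $0\leq c<k$, we have $dc/dk=\varphi(k)/\varphi(c)\in(0,1)$. Both $c$ and $2k-c$ thus increase with~$k$, and $\beta_\alpha$ is continuous and strictly decreasing. Finally,
\[
a+\bPhi(k)<\beta_\alpha(k)<a+2\,\bPhi(k),
\]
which gives $\beta_\alpha(z_{\alpha/2})>\alpha>\beta_\alpha(z_{\alpha/4})$.\hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:others}}\label{app:others}

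In Example~\ref{ex}, the sample and resampled means of $X$ tend to~$1$ in probability. The sample and resampled covariance matrices of $(X,Y)$ tend to the identity. Divide the parameter, the estimators and the standard errors by~$\sqrt n$. The parameter becomes $1/\lambda$. By (C1) and (C2), the estimator and its standard error converge to $1/T$ and $1/T^2$, where $T=\lambda+N$. Jointly, the conditional laws of the bootstrap estimator and of its studentized version converge to those of
\[
\frac1{T+\eta}\qquad\text{and}\qquad-\eta\Big(1+\frac\eta T\Big)
\]
given $T$, where $\eta$ is an independent standard Gaussian variable. These laws have unique quantiles, so the bootstrap quantiles converge too.

We may restrict attention to $|N|\leq\lambda^{1/4}$, since the complement has probability smaller than any power of $1/\lambda$. Both functions of $\eta$ above are decreasing on $\{\eta>-T/2\}$. For large $\lambda$, the complement of this set has probability at most $\varepsilon:=\bPhi(\lambda/4)$. Each bootstrap interval therefore lies between the two intervals obtained by replacing the quantiles with the values at $\eta=\pm z_{a+\varepsilon}$ and at $\eta=\pm z_{a-\varepsilon}$. The expansions below are locally uniform in~$z$, and $z_{a\pm\varepsilon}=z+O(\varepsilon)$. So it suffices to use $\eta=\pm z$.

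Rearranging, each interval then covers $1/\lambda$ exactly when $f_{-z}(N)\leq N\leq f_z(N)$, where
\[
f_x(N):=\begin{cases}
x-N^2/\lambda&\text{(delta method)},\\
x-2x^2/(\lambda+N+2x)&\text{(basic)},\\
x+x^2/(\lambda+N)-N^2/\lambda&\text{(studentized)}.
\end{cases}
\]
On $|N|\leq\lambda^{1/4}$, we have $f_x\to x$ and $f_x'\to0$ uniformly. So $f_x$ has a unique fixed point $N_x$ there, and the coverage event is $N_{-z}\leq N\leq N_z$. Iterating $f_x$ gives
\[
N_x=x-\frac{Ax^2}{\lambda}+\frac{Bx^3}{\lambda^2}+O(\lambda^{-3}),
\]
with $(A,B)=(1,2)$, $(2,6)$ and $(0,-1)$ in the three cases. In the Taylor expansion of the noncoverage probability, the terms of order $1/\lambda$ cancel, and
\[
\bPhi(N_z)+\Phi(N_{-z})=\alpha+\frac{(A^2z^2-2B)\,z^3\varphi(z)}{\lambda^2}+O(\lambda^{-3}).
\]
Substituting the three pairs $(A,B)$ gives the stated values of~$\kappa$.\hfill$\Box$

\end{document}
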